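# FAIL-SAFE CERTIFICATES FOR MIN-MAX PROBLEMS OF ALLOCATION OF RESOURCES

Claude

*Autonomous unpublished manuscript*

When resources are divided among $m$ independent cells, a few Lagrange multipliers and one total prove that no allocation does much better than a given one. Everett warned that his theorem does not extend to problems with two opposing sides. We measure what any replacement must cost when a defender allocates first and an attacker replies. The numbers $r$ and $s$ of attack and defense resources are fixed, the cell data are bounded, and the budgets are proportional to $m$. The cells stand in a row, and each checks its own data against words shared with its neighbors. The aim is to certify the min-max value from below to within $\epsilon m$, with $\epsilon$ between a large multiple of $1/m$ and a small constant. Up to powers of $\log m$, the necessary and sufficient word length is $\epsilon^{-r}$ bits for arbitrary finite cells, and $\epsilon^{-r/2}$ bits if the defender has boundedly many strategies per cell. If both sides have boundedly many, and defense resources come in boundedly many whole units per cell, it is $\min\{m,\epsilon^{-2r/(r+3)}\}$. Without whole units, and for $r\ge2$, the last exponent is at most $2r/(r+2)$ and approaches that value as $s$ grows.

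---

THE multiplier method of Everett [1] has two virtues. Each cell is examined separately, and the method is, in his word, fail-safe: a conclusion reached by it is never false. At the end of his paper he observes that the second virtue is lost if multipliers are assigned to both sides of a min-max problem. Pugh [2] went on to develop the two-sided method and ways of checking its output.

The failure of one procedure leaves open whether a better one exists. It might use additional multipliers, nonlinear penalties, or a more elaborate test in each cell. We shall prove lower bounds that cover all such repairs at once, and construct procedures that match them.

## FORMULATION

There are $m$ cells. In cell $i$ the defender chooses $x_i$ from a finite set $X_i$ and spends $D_i(x_i)\in[0,1]^s$. The attacker chooses $y_i$ from a finite set $Y_i$ and spends $C_i(y_i)\in[0,1]^r$. The payoff is $H_i(x_i,y_i)\in[0,1]$. In each cell each side has a *null strategy*, which spends nothing. The attacker sees the defense, so the value of the problem is

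$$V=\min_{\sum D_i(x_i)\le d}\ \ \max_{\sum C_i(y_i)\le c}\ \ \sum_i H_i(x_i,y_i).$$

All components of the budgets $c$ and $d$ lie in $[\eta m,m]$, for a fixed $\eta>0$. For a fixed integer $q$ we distinguish four nested classes of problems.

- **Class I.** There is no further restriction.
- **Class II.** Every $X_i$ has at most $q$ elements.
- **Class III.** Every $X_i$ and every $Y_i$ has at most $q$ elements.
- **Class IV.** In addition, all components of every $D_i(x)$ are multiples of $1/q$. Defense resources thus come in whole units.

Against a given defense the attacker faces an ordinary cell problem, and Everett's theorem bounds his payoff. To show that the defense is nearly optimal, one must also prove an assertion $V\ge v$.

A *certificate* for this assertion is a sequence $w_0,\dots,w_m$ of words of $B$ bits. A *scheme* assigns a test to each cell. The test of cell $i$ may depend in any way on $w_{i-1}$, $w_i$, the data of that cell, and the public quantities $i,m,\epsilon,c,d,v$. Computing time is not counted, and the certificate may be prepared with full knowledge of the problem.

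A scheme is *fail-safe* for a class if, on problems of that class, all tests can be passed only when $V\ge v$. It has *accuracy* $\epsilon$ if some certificate passes all tests whenever $V\ge v+\epsilon m$. Let $B_{\rm I},\dots,B_{\rm IV}$ be the least word lengths of fail-safe schemes of accuracy $\epsilon$ for the four classes.

Any procedure that announces numbers to the cells and adds up their reports is a scheme: the words hold the announcement and the running totals. Everett's proof of an upper bound in a maximization problem has this form. It uses $O(\log m)$ bits and is accurate to an additive constant.

Throughout, the constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $r,s,q,\eta$. We write $t_+=\max(t,0)$.

## MAIN THEOREM AND ITS CONSEQUENCES

**THEOREM 1**

1. *The integers $r\ge1$, $s\ge0$, $q\ge2$ are fixed, and $\eta>0$ is fixed and sufficiently small in terms of $r$ and $s$.*
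2. *$\Delta_0/m\le\epsilon\le\epsilon_0$, where $\Delta_0$ is a sufficiently large constant and $\epsilon_0$ a sufficiently small one.*

→ 3. *Put $T=\min\{m,\epsilon^{-2r/(r+2)}\}$, $T'=\min\{m,\epsilon^{-2r/(r+3)}\}$ and $k=\lfloor s/(4r)\rfloor$. Then*

$$\begin{aligned}
\epsilon^{-r}&\lesssim B_{\rm I}\lesssim\epsilon^{-r}\log m,\\
\epsilon^{-r/2}&\lesssim B_{\rm II}\lesssim\epsilon^{-r/2}\log m,\\
T^{k/(k+3)}&\lesssim B_{\rm III}\lesssim T\log^5m\qquad(r\ge2),\\
T'&\lesssim B_{\rm IV}\lesssim T'\log^5m.
\end{aligned}$$

### Discussion

Take $\epsilon=\Delta_0/m$, the accuracy that multipliers achieve in maximization. Apart from logarithms, Class IV then requires $m^{1/2}$ bits with one attack resource, $m^{4/5}$ with two, and $m$ with three or more. In the last case no certificate is substantially shorter than a list of all the cells. The Example below shows that this already happens in the defense of point targets.

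In Classes I, II and IV the exponent does not depend on the number of defense resources. In Class III it does depend on that number when $r\ge2$. It equals $2r/(r+3)$ for $s=0$ and tends to $2r/(r+2)$ as $s$ grows. We do not determine it for each fixed $s\ge1$. When $r=1$ it equals $1/2$ for all $s$, because $B_{\rm IV}\le B_{\rm III}\le B_{\rm II}$.

### Relation to Earlier Work

Measuring a price system by the messages needed for decentralized verification is due to Hurwicz and to Mount and Reiter [3]. Calsamiglia [4] and Nisan and Segal [5] proved strong lower bounds for nonconvex maximization. With a fixed number of resources and an error of $\Delta_0$ allowed, maximization needs only $O(\log m)$ bits, so the obstruction studied here is a different one. Our schemes are proof labeling schemes [6] on a path, and the splicing argument used for the lower bounds is the standard one in these subjects.

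Three of the exponents are familiar from approximation theory. The exponents $r$ and $r/2$ govern the metric entropy of Lipschitz and of convex functions [7, 8]. The exponent $2r/(r+3)$ governs sums of hinge functions of $r$ variables, in the work of Bourgain, Lindenstrauss and Milman [9], Matoušek [10], and Siegel and Xu [11]. Li, Lin and Woodruff [12] established it for the number of bits in a sketch of such a sum, and theirs is the closest quantitative result.

The Lagrangian of a min-max problem has $r+s$ variables, so sketching all of it would give the exponent $2(r+s)/(r+s+3)$ even for hinge cells. Our upper bounds remove $s$ from the exponent. The lower bound for Class III shows that defense resources can nevertheless raise it above $2r/(r+3)$. We know of no earlier bounds on the length of min-max certificates of this kind.

## THE DOUBLE LAGRANGIAN

Define

$$\varphi_i(x,\lambda)=\max_y\,[H_i(x,y)-\lambda\cdot C_i(y)],\qquad g_i(\lambda,\mu)=\min_x\,[\varphi_i(x,\lambda)+\mu\cdot D_i(x)],$$

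$$G(\lambda,\mu)=\sum_i g_i(\lambda,\mu)+\lambda\cdot c-\mu\cdot d,\qquad F(\lambda)=\max_{\mu\ge0}G(\lambda,\mu),\qquad V^\circ=\min_{\lambda\ge0}F(\lambda).$$

The functions $G$ and $F$ have Lipschitz constant $O(m)$. Put $\Lambda=[0,1/\eta]^r$ and $U=[0,1/\eta]^s$. The first lemma is the usual estimate of a duality gap, applied twice.

**LEMMA 1.** *$V^\circ-r\le V\le V^\circ+s$. For $\lambda\ge0$ the maximum defining $F(\lambda)$ is attained in $U$, and the minimum defining $V^\circ$ is attained in $\Lambda$.*

*Proof.* Fix a defense $x$ and allow the attacker to mix strategies within each cell. This gives a linear program of value

$$A(x)=\min_{\lambda\ge0}\Big[\lambda\cdot c+\sum_i\varphi_i(x_i,\lambda)\Big].$$

A basic optimal solution mixes in at most $r$ cells. Using the null strategy in those cells preserves feasibility and loses at most $r$. Hence $\min A(x)-r\le V\le\min A(x)$, where the minimum is over feasible defenses.

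Now interchange the minima over $x$ and $\lambda$. For fixed $\lambda\ge0$ we have $0\le\varphi_i\le1$. The same rounding argument shows that the minimum of the bracket over feasible $x$ lies in $[F(\lambda),F(\lambda)+s]$. This proves the inequalities.

Finally, $G(\lambda,0)\ge\lambda\cdot c$ and $G(\lambda,\mu)\le\lambda\cdot c+m-\mu\cdot d$. A maximizing $\mu$ therefore has $\mu\cdot d\le m$. Since $F(0)\le m$, a minimizing $\lambda$ has $\lambda\cdot c\le m$. ∎

## THE MU THEOREM

With whole units, a small change in the attack multipliers calls for only a small change in the defense multipliers, however many cells there are. The proof uses the cone decomposition familiar from the proximity theorems of Cook, Gerards, Schrijver and Tardos [13].

**THEOREM 2**

1. *The problem is in Class IV, $\lambda,\lambda'\in\Lambda$, and $\mu\in U$.*

→ 2. *Some $\mu''\in U$ satisfies $|\mu''-\mu|\lesssim|\lambda'-\lambda|$ and*

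$$F(\lambda')-G(\lambda',\mu'')\le F(\lambda)-G(\lambda,\mu).$$

*Proof.* We may assume $\tau=|\lambda-\lambda'|_1>0$. Let $\mathcal D$ be the set of nonzero vectors in $[-1,1]^s$ whose components are multiples of $1/q$. The hyperplanes orthogonal to these vectors divide $\mathbb R^s$ into finitely many pointed cones. Let $\gamma$ be the least nonzero value of $|e\cdot\delta|$, for $\delta\in\mathcal D$ and $e$ a unit vector on an extreme ray of one of the cones.

Let $\mu'\in U$ maximize $G(\lambda',\cdot)$. Write $\mu'-\mu=\sum\alpha_je_j$ with $\alpha_j\ge0$, using at most $s$ extreme rays of a single cone. For each $\delta\in\mathcal D$, no two of the numbers $e_j\cdot\delta$ have opposite signs. Put

$$a=\sum_j\min(\alpha_j,3\tau/\gamma)\,e_j,\qquad b=\mu'-\mu-a.$$

Since $\mathcal D$ contains the coordinate vectors, both $\mu+a$ and $\mu+b$ lie coordinatewise between $\mu$ and $\mu'$.

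For $0\le\theta\le1$, let $x$ attain $g_i(\lambda,\mu+\theta b)$ and let $x'$ attain $g_i(\lambda',\mu+a+\theta b)$. Put $\delta=D_i(x)-D_i(x')$. Each $\varphi_i$ changes by at most $\tau$ between $\lambda$ and $\lambda'$, so adding the two optimality inequalities gives $a\cdot\delta\ge-2\tau$.

Suppose $b\cdot\delta<0$. Then some $j$ has $\alpha_j>3\tau/\gamma$ and $e_j\cdot\delta\le-\gamma$. This forces $a\cdot\delta\le-3\tau$, a contradiction. Hence $b\cdot D_i(x)\ge b\cdot D_i(x')$.

For almost every $\theta$, these two numbers are the derivatives in $\theta$ of the two values of $g_i$. Integration and summation over the cells give

$$G(\lambda,\mu+b)-G(\lambda,\mu)\ge G(\lambda',\mu')-G(\lambda',\mu+a).$$

Take $\mu''=\mu+a$. ∎

## PROOF OF THE UPPER BOUNDS

In each scheme a word consists of a *header* and some *running records*. Every cell checks that the header is unchanged and that its own contribution has been entered in the records. The first cell also checks that the records start empty.

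From $w_m$ the last cell will compute a number that never exceeds $V^\circ$, and that is at least $V^\circ-\epsilon m/2-O(1)$ for a suitable certificate. It accepts if this number is at least $v+r$. By Lemma 1, such a scheme is fail-safe, and it has accuracy $\epsilon$ when $\Delta_0$ is large.

### Class I

Fix $O(\epsilon^{-r})$ points $\lambda_j\in\Lambda$, so dense that every value of $F$ on $\Lambda$ is within $\epsilon m/4$ of some $F(\lambda_j)$. The header lists points $\mu_j\in U$, rounded to multiples of $1/m$. The records accumulate the numbers $g_i(\lambda_j,\mu_j)$, rounded down to such multiples.

The last cell obtains a lower bound for each $F(\lambda_j)$, takes the least of them, and subtracts $\epsilon m/4$. If the $\mu_j$ are rounded maximizers, each of these bounds is correct to $O(1)$. The words have $O(\epsilon^{-r}\log m)$ bits.

### Class II

The next lemma is the device of Dudley [14] and of Bronshtein and Ivanov [15].

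**LEMMA 2.** *Let $E$ be a set of pairs $(\lambda,p)\in\mathbb R^r\times\mathbb R^r$ of norm $O(1)$, any two of which satisfy $(\lambda-\lambda')\cdot(p-p')\ge0$. For $0<t\le1$ there are $O(t^{-r})$ pairs $(\lambda_j,p_j)\in E$ such that every $(\lambda,p)\in E$ satisfies, for some $j$,*

$$|\lambda-\lambda_j|\le t,\qquad(\lambda-\lambda_j)\cdot(p-p_j)\le t^2.$$

*Proof.* Choose a maximal family whose sums $\lambda_j+p_j$ are more than $t$ apart. Each pair in $E$ then satisfies $|(\lambda-\lambda_j)+(p-p_j)|^2\le t^2$ for some $j$. All three terms in the expansion of the square are nonnegative. ∎

In Class II we can write $g_i=P_i-Q_i$, where

$$P_i(\lambda)=\sum_{x\in X_i}\varphi_i(x,\lambda),\qquad Q_i(\lambda,\mu)=\max_x\Big[\sum_{x'\ne x}\varphi_i(x',\lambda)-\mu\cdot D_i(x)\Big].$$

Both functions are convex, $Q_i$ jointly in $(\lambda,\mu)$, and both have Lipschitz constant $O(1)$. Put

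$$P=\sum P_i+\lambda\cdot c,\qquad Q=\sum Q_i+\mu\cdot d,\qquad\Phi(\lambda)=\min_{\mu\in U}Q(\lambda,\mu).$$

Then $F=P-\Phi$ on $\Lambda$. The functions $P$ and $\Phi$ are convex on $\mathbb R^r$, with Lipschitz constant at most $Lm$ for a known constant $L$. We bound $P$ from below and $\Phi$ from above.

For $P$, the records hold $O(t^{-r})$ affine functions. Cell $i$ checks that the increment of each is at most $P_i$ on $\Lambda$. The maximum of the final records, plus $\lambda\cdot c$, is therefore a lower bound for $P$.

To make this bound accurate, apply Lemma 2 to the subgradient pairs of $P/m$ over $\Lambda$. The supporting planes at the chosen pairs approximate $P$ to within $mt^2$. Each plane splits into $\lambda\cdot c$ and supporting planes of the $P_i$. These can be rounded downward to $O(\log m)$ bits at a total loss of $O(1)$.

For $\Phi$, the header lists $O(t^{-r})$ points $(\lambda_j,\mu_j)\in\Lambda\times U$. The records accumulate upper bounds $\bar Q_j$ for $Q(\lambda_j,\mu_j)$. Let $\hat\Phi$ be the supremum of the affine functions $\ell$ that have gradient of norm at most $Lm$ and satisfy $\ell(\lambda_j)\le\bar Q_j$ for all $j$. Every supporting plane of $\Phi$ qualifies, so $\hat\Phi\ge\Phi$.

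To make this bound accurate, apply Lemma 2 to the pairs with $|p|\le L$ for which $\lambda$ minimizes $\Phi(\lambda)-mp\cdot\lambda$ on $\Lambda$. Let $\mu_j$ attain $\Phi(\lambda_j)$. Suppose a qualifying $\ell$ has gradient $mp$, and let $\lambda$ minimize $\Phi-\ell$ on $\Lambda$. For the index $j$ given by Lemma 2,

$$-O(1)\le(\Phi-\ell)(\lambda_j)\le(\Phi-\ell)(\lambda)+m(p_j-p)\cdot(\lambda_j-\lambda)\le(\Phi-\ell)(\lambda)+mt^2.$$

The $O(1)$ allows for rounding the points and the records. Thus $\hat\Phi\le\Phi+mt^2+O(1)$ on $\Lambda$.

The last cell minimizes the difference of the two bounds over $\Lambda$. Taking $t=\sqrt\epsilon/2$ proves the upper bound for Class II.

### Thinning

When both sides have few strategies, a cell can be described in $O(\log m)$ bits. We can then use fewer reference points and estimate the remainder from a selection of cells. The selection must be deterministic if the scheme is to be fail-safe. We use the standard method of merging and reducing, as in [16].

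**LEMMA 3.** *Let $e_1,\dots,e_m$ be functions from a set $Z$ of size $m^{O(1)}$ to $[0,u]$, each specified by a code of $O(\log m)$ bits. Let $0<\theta\le1$ and $\beta>0$. There is a deterministic procedure that reads the codes once, retains $O((1+u/(\theta\beta))\log^5m)$ bits, and estimates $E=\sum e_i$ at every point of $Z$ with error at most $\theta E+\beta m$.*

*Proof.* Put $l=\lceil\log_2m\rceil$, $\theta'=\theta/(2l)$ and $\beta'=\beta/(2l)$. From a list of $2n$ functions draw $n$ independently. Consider a point where the average of the list is $a$. By Bernstein's inequality, the sample average errs there by more than $\theta'a+\beta'$ with probability at most $2\exp(-n\theta'\beta'/(3u))$. Hence, for a suitable $n=O(1+ul^3/(\theta\beta))$, some sample meets this tolerance on all of $Z$.

Collect the incoming codes in lists of length $n$ and level $0$. Whenever two lists have the same level, replace them by the lexicographically first good sample of their union, and give it the next level. At most $l+2$ lists are held at any time, including the incomplete one.

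By induction, a list of level $h$ reproduces the average $a$ of the $2^hn$ functions it represents to within

$$((1+\theta')^h-1)(a+\beta/\theta)\le\theta a+\beta.$$

Weight each code of level $h$ by $2^h$ and add. ∎

### Classes III and IV

The code of a cell is its data rounded to multiples of $1/m$. The list of all codes determines $G$ to within $O(1)$ on $\Lambda\times U$, so $O(m\log m)$ bits always suffice. It remains to prove the bounds in terms of $\epsilon$.

Form $P_i$ and $Q_i$ from the rounded data. Each is a maximum of at most $q^q$ affine functions $\ell$. Replace that maximum by $m^{-1}\log\sum e^{m\ell}$, and keep the names $P_i,Q_i,P,Q,\Phi$ for the resulting functions. Now $P_i$ and $Q_i$ are smooth and convex, with gradients $O(1)$ and Hessians $O(m)$, and they are determined by the code of the cell. The original $G$ and $F$ satisfy $G=P-Q+O(1)$ and $F=P-\Phi+O(1)$.

*The scheme.* The header lists $O(t^{-r})$ reference points $z_j=(\lambda_j,\mu_j)$. For each $j$, the records accumulate the tangent planes at $z_j$ of the $P_i$ and of the $Q_i$, with coefficients rounded to multiples of $1/m$.

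The amounts by which $P_i$ and $Q_i$ exceed these planes at a point $z$ will be called the *deviations* of cell $i$. They lie between $0$ and $O(|z-z_j|)$, and they are determined by the header and the code of the cell.

The records also hold the state of the procedure of Lemma 3, applied to the deviations. The set $Z$ indexes the two kinds of deviation, all $j$, and all points $z$ with $|z-z_j|\le\rho$ on a grid of spacing $1/m$ in $\Lambda\times U$. The parameters are:

| Class | $t$ | $\rho$ |
|---|---|---|
| III, $r\ge2$ | $\epsilon^{2/(r+2)}$ | the diameter of $\Lambda\times U$ |
| IV | $\epsilon^{2/(r+3)}$ | a large constant times $t$ |

In both cases $t^2\ge\epsilon$. Take $\theta=\gamma\epsilon/t^2$ and $\beta=\gamma\epsilon$, with a small constant $\gamma\le1/2$. Since $u=O(\rho)$, the word length is

$$O\big((t^{-r}+\rho t^2/\epsilon^2)\log^5m\big)=O(t^{-r}\log^5m),$$

as required.

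An estimate $\tilde E$ from Lemma 3 confines $E$ to the interval from $(\tilde E-\beta m)/(1+\theta)$ to $(\tilde E+\beta m)/(1-\theta)$. So, whatever the header, the last cell obtains a valid lower bound for $G(z)$ from each admitted pair $(j,z)$. This bound falls short by

$$O(\theta E_j(z)+\beta m+1),\tag{1}$$

where $E_j(z)$ is the total of both deviations over all cells. For each grid value of $\lambda$ the last cell takes the best bound over $j$ and $\mu$. It then minimizes over $\lambda$ and subtracts a constant to allow for the grid. The result never exceeds $V^\circ$.

*Choice of the header.* Let $\mu(\lambda)$ attain $\Phi(\lambda)$, and put $p(\lambda)=m^{-1}\nabla_\lambda(P+Q)(\lambda,\mu(\lambda))$. Optimality gives

$$\nabla_\mu Q(\lambda,\mu(\lambda))\cdot(\mu-\mu(\lambda))\ge0\qquad(\mu\in U).\tag{2}$$

By (2) and convexity, $mp(\lambda)$ is a subgradient of $P+\Phi$ at $\lambda$. Apply Lemma 2 to the pairs $(\lambda,p(\lambda))$, $\lambda\in\Lambda$, and take $z_j=(\lambda_j,\mu(\lambda_j))$. Rounding these points to multiples of $m^{-2}$ changes the total deviations by $O(1)$.

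Given $\lambda$, let $j$ be the index supplied by Lemma 2. For every $\mu\in U$, inequality (2) at $\lambda_j$ gives

$$\begin{aligned}
E_j(\lambda,\mu)&\le[Q(\lambda,\mu)-\Phi(\lambda)]+[(P+\Phi)(\lambda)-(P+\Phi)(\lambda_j)-mp_j\cdot(\lambda-\lambda_j)]+O(1)\\
&\le F(\lambda)-G(\lambda,\mu)+mt^2+O(1).
\end{aligned}$$

We need a grid point $\mu$ with $F(\lambda)-G(\lambda,\mu)=O(1)$ and $|(\lambda,\mu)-z_j|\le\rho$. In Class III, round a maximizer of $G(\lambda,\cdot)$. In Class IV, note that $F(\lambda_j)-G(z_j)=O(1)$, and round the point that Theorem 2 provides for the passage from $\lambda_j$ to $\lambda$.

For this $\mu$ we have $E_j(\lambda,\mu)=O(mt^2)$, so the shortfall (1) is $O(\gamma\epsilon m+1)$. A small enough $\gamma$ completes the proof of the upper bounds. ∎

## PROOF OF THE LOWER BOUNDS

Suppose two problems with the same public quantities have accepted certificates that agree in the word $w_i$. Join the first $i$ cells of one problem to the remaining cells of the other. The two certificates can be joined in the same way, and every test is passed. If the scheme is fail-safe, this *spliced* problem has value at least $v$.

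We construct large families in which splicing lowers the value. Classes I, II and III are treated here, and Class IV in the Example.

### Building Cells from Functions

In this section $\lambda$ and $\mu$ range over unit cubes unless otherwise stated, and $\operatorname{val}f=\min_\lambda\max_\mu f$. In Class III a *term* is a function of one of the following kinds, where the vectors $a$ and $e$ are nonnegative:

(a) an affine function of $(\lambda,\mu)$;

(b) $(a\cdot\lambda-b)_+$;

(c) $-(a\cdot\lambda+e\cdot\mu-b)_+$ or $-(a\cdot\lambda-e\cdot\mu-b)_+$.

In Class II we also admit a maximum of finitely many affine functions of $\lambda$. In Class I we also admit a minimum of finitely many such maxima. The *weight* of a term is the largest absolute value of a coefficient, constants included, in the affine functions that define it.

**LEMMA 4**

1. *For each $\sigma$ in a finite set $\Sigma$, the functions $f_\sigma$ and $f'_\sigma$ are sums of at most $N$ terms, of total weight at most $W$.*
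2. *$\operatorname{val}(f_\sigma+f'_\sigma)\ge0$. For $\sigma\ne\tau$, at least one of $\operatorname{val}(f_\sigma+f'_\tau)$ and $\operatorname{val}(f_\tau+f'_\sigma)$ is at most $-1$.*
3. *The hypotheses of Theorem 1 hold, and $N/m$ and $\epsilon W$ are below a sufficiently small constant.*

→ 4. *A fail-safe scheme of accuracy $\epsilon$ for the class has $B\ge\log_2|\Sigma|$.*

*Proof.* Put $\kappa=1/(4(r+s+1))$. For a term $f$ of weight at most 1, we first find a cell with $g=\frac12+\kappa(f+\ell)$ on the cubes, where $\ell$ is affine and of weight at most 1.

For kind (a), use the constant payoff $\frac12$.

For kind (b), give the defender only the null strategy. The null attack pays $\frac12$. The other attack pays $\frac12+\kappa b$ and spends $\kappa a$.

For kind (c), give each side two strategies. The nonnull attack spends $\kappa a$ and the nonnull defense spends $\kappa e$. Against one defense both attacks pay $\frac12$. Against the other, the null attack pays $0$ and the nonnull attack pays $\frac12+\kappa b$. According to which of the two defenses is null,

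$$g=\tfrac12+\kappa\min(e\cdot\mu,\ b-a\cdot\lambda)\qquad\text{or}\qquad g=\tfrac12+\kappa\min(0,\ b-a\cdot\lambda+e\cdot\mu).$$

These give the two forms in (c).

For $f=\min_x\max_y\ell_{xy}(\lambda)$, let the defenses be the indices $x$, all spending nothing. The nonnull attacks are the pairs $(x,y)$. Such an attack spends $\kappa(\mathbf 1-\nabla\ell_{xy})$ and pays $\frac12+\kappa\ell_{xy}(0)$ against $x$. All other payoffs are zero. Then $g=\frac12+\kappa(f-\mathbf 1\cdot\lambda)$. A single maximum needs only one defense.

Next, add a companion cell to cancel $\ell$. Write

$$\tfrac12+\kappa(-\ell-\mathbf 1\cdot\lambda+\mathbf 1\cdot\mu)=h-\lambda\cdot C+\mu\cdot D.$$

The components of $C$ and $D$ lie in $[0,2\kappa]$. Give each side one nonnull strategy, spending $C$ and $D$ respectively. The null defense always pays 1. The other defense pays $0$ against the null attack and $h$ against the other attack. By the choice of $\kappa$, the displayed function is the $g$ of this cell on the cubes. The pair of cells therefore contributes $1+\kappa(f-\mathbf 1\cdot\lambda+\mathbf 1\cdot\mu)$, and it spends at most $\frac12$ of any resource.

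Let $n$ be the largest even integer not exceeding $m/(r+s+2)$. Multiply all the functions by $n/(4W)$. Each can then be split into at most $n/4+N\le n/2$ terms of weight at most 1. Pad with zero terms to exactly $n/2$. Put the pairs of cells for $f_\sigma$ first, followed by those for $f'_\tau$.

For each attack resource $j$, append $n$ cells in which one unit of that resource raises the payoff from 0 to 1. These have $g=(1-\lambda^j)_+$. For each defense resource $j$, append $n$ cells in which one unit lowers the payoff from 1 to 0. These have $g=\min(1,\mu^j)$. Any remaining cells have zero payoff and only null strategies. Set every budget equal to $(1+\kappa)n$.

For all nonnegative multipliers, $G$ now increases in $\lambda^j$ beyond 1 and decreases in $\mu^j$ beyond 1. Only the cubes matter, and on them the linear terms cancel. Hence

$$V^\circ=(r+1)n+\frac{\kappa n}{4W}\operatorname{val}(f_\sigma+f'_\tau).$$

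Take $v=(r+1)n-r-\epsilon m$. By Lemma 1, each problem with $\tau=\sigma$ has an accepted certificate. Suppose two of these certificates shared the word $w_n$. One of the two spliced problems would have $V\le(r+1)n-\kappa n/(4W)+s$, which is less than $v$ when $\epsilon W$ is small. So the words $w_n$ are distinct. ∎

### Classes I and II

Put $\zeta=M\lambda$ and $\Gamma=\{0,\dots,M\}^r$. Let $S$ range over the nonempty proper subsets of $\Gamma$, and let $d_S(\zeta)$ be the $\ell_1$ distance from $\zeta$ to $S$.

For Class I take $f_S=d_S-1$ and $f'_S=d_{\Gamma\setminus S}$. Their sum is nonnegative, while $f_S+f'_{S'}=-1$ at any point of $S\setminus S'$. Each function is a single term of weight $O(M)$. Lemma 4 applies with $M$ a small multiple of $1/\epsilon$, and gives $B_{\rm I}\gtrsim\epsilon^{-r}$.

For Class II let $\Psi(\zeta)=\sum_j\psi(\zeta^j)$, where $\psi$ interpolates the square function linearly between integers. For $z\in\Gamma$, the difference $\Psi(\zeta)-(2z\cdot\zeta-|z|^2)$ is at least $|\zeta-z|_1$, with equality when $|\zeta-z|_\infty\le1$. Therefore

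$$\Psi_S:=\max\Big\{\Psi,\ \max_{z\in S}\big(2z\cdot\zeta-|z|^2+\tfrac12\big)\Big\}=\Psi+(\tfrac12-d_S)_+ .$$

This is a single term of weight $O(M^2)$. Take

$$f_S=2\Psi_S,\qquad f'_S=2\Psi_{\Gamma\setminus S}-4\Psi+2d_\Gamma-1.$$

Their sum is at least $2(\frac12-d_\Gamma)_++2d_\Gamma-1\ge0$, while $f_S+f'_{S'}=-1$ at any point of $S'\setminus S$. The function $-4\Psi+2d_\Gamma-1$ is a sum of $O(M)$ terms of kinds (a), (b), (c), each of weight $O(M)$. Lemma 4 applies with $M$ a small multiple of $\epsilon^{-1/2}$, and gives $B_{\rm II}\gtrsim\epsilon^{-r/2}$.

### Class III

The plan is to force the defense multipliers to spell out the digits of the attack multipliers. A hinge in these digits and their squares can be confined to a small part of the $\lambda$ cube, which is not possible in general for a hinge in $\lambda$ itself.

The case $k=0$ follows from the bound for Class IV, so let $k\ge1$. Take an odd integer $b\ge3$, and put

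$$M=b^k,\qquad\zeta=(M-1)\lambda,\qquad\Gamma=\{0,\dots,M-1\}^r,\qquad K=M^{r-2}.$$

*Forcing one multiplier.* Let $u_0,\dots,u_{M-1}\in[0,1]$ be given. For $t\in[0,M-1]$ and $\nu\in[0,1]$ define

$$\Pi(t,\nu)=\nu-2\sum_{i=0}^{M-1}\big[(t-i+\nu-u_i)_++(t-i-\nu)_+-2(t-i)_+\big]-\psi(t)+10\operatorname{dist}(t,\mathbb Z),$$

where $\psi$ now interpolates linearly the values $\psi(z)=u_z+2\sum_{i<z}u_i$.

The $i$th bracket equals $0$ for $t\le i-1$, equals $(\nu-u_i)_+$ at $t=i$, and equals $-u_i$ for $t\ge i+1$. Each bracket has slope at most 2 in absolute value, and at most two brackets vary at a time. So, without its last summand, $\Pi$ has Lipschitz constant at most $8+2$ in $t$. For integers $z$ it follows that

$$\Pi(z,\nu)=-|\nu-u_z|,\qquad\Pi(t,u_z)\ge0\quad\text{if }|t-z|\le\tfrac12.\tag{3}$$

When $t$ is a coordinate of $\zeta$ and $\nu$ is a coordinate of $\mu$, the function $\Pi$ is a sum of $O(M)$ terms, each of weight $O(M)$.

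*Digits.* Write each coordinate of $z\in\Gamma$ in base $b$. For each of the $rk$ digits $\gamma$, form the four numbers

$$\gamma/b,\qquad1-\gamma/b,\qquad\gamma^2/b^2,\qquad1-\gamma^2/b^2.$$

Together they make a vector $u(z)\in[0,1]^{4rk}$. We use $4rk\le s$ coordinates of $\mu$, and our functions will not depend on the others. Each component $u^j(z)$ depends on just one coordinate of $z$. Let $\Pi_j$ be the function $\Pi$ built from these values, applied to that coordinate of $\zeta$ and to $\mu^j$.

Let $\alpha(z)$ be the vector of the $2k$ digits of the first two coordinates of $z$, and let $\delta(z)$ be the vector of the remaining digits. Put

$$\Xi=\{-(b-1)/2,\dots,(b-1)/2\}^{(r-2)k},\qquad R=rkb^2.$$

Then $|\Xi|=K$, and $|\xi\cdot\delta(z)|<R$ for $\xi\in\Xi$. For $r=2$ the set $\Xi$ consists of the empty vector.

For each of the $M^2$ possible values $a$ of $\alpha$, each $\xi\in\Xi$, and each integer $|i|\le R$, choose an affine function $\ell_{a\xi i}(\mu)$ with

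$$\ell_{a\xi i}(u(z))=\xi\cdot\delta(z)-i-2R\,|\alpha(z)-a|^2.$$

Because the components of $u$ come in complementary pairs, it can be chosen with nonnegative coefficients of $\mu$ and with weight $O(b^4)$. It is negative at $u(z)$ unless $a=\alpha(z)$.

*The family.* Let $\chi(j)=\cos(2\pi j/b)+\sin(2\pi j/b)$. The $K$ functions $\delta\mapsto\chi(\xi\cdot\delta)$ are orthonormal for the uniform distribution on digit vectors. Set $\chi$ to zero for $j\le-R$ and take second differences. This gives numbers $|\beta_i|\le6$ with

$$\chi(j)=\sum_{|i|\le R}\beta_i\,(j-i)_+\qquad\text{for integers }|j|<R.$$

For a sign array $\sigma=(\sigma_{a\xi})$, which has $M^r$ entries, define the concave function

$$f_\sigma(\mu)=-\sum_{a,\xi,i}(6+\sigma_{a\xi}\beta_i)\,(\ell_{a\xi i}(\mu))_+ .$$

At $\mu=u(z)$, with $\delta=\delta(z)$, we have

$$f_\sigma+f_{-\tau}=-6\sum_\xi(\xi\cdot\delta+R)(\xi\cdot\delta+R+1)-h_{\sigma\tau}(z),$$

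where

$$h_{\sigma\tau}(z)=\sum_\xi(\sigma-\tau)_{\alpha(z)\xi}\,\chi(\xi\cdot\delta).$$

The set $\Xi$ is symmetric in each coordinate, so products of distinct digits cancel from the first sum. Hence there is an affine function $A(\mu)$ of weight $O(Kb^4)$, independent of $\sigma$ and $\tau$, such that

$$(f_\sigma+f_{-\tau}+A)(u(z))=-h_{\sigma\tau}(z).\tag{4}$$

Near $u(z)$, only the $O(Kb^2)$ hinges with $a=\alpha(z)$ can be nonzero. The concave function in (4) therefore has a supergradient at $u(z)$ whose components are at most $J$ in absolute value, where $J=O(Kb^6)$ does not depend on $\sigma,\tau,z$. Put

$$f'_\tau=f_{-\tau}+A+J\sum_j\Pi_j .$$

Given any $\lambda$, choose $z\in\Gamma$ nearest to $\zeta$ and take $\mu=u(z)$. By (3) and (4), this shows that $\operatorname{val}(f_\sigma+f'_\sigma)\ge0$.

At $\zeta=z$, the last part of $f'_\tau$ equals $-J|\mu-u(z)|_1$. By the choice of $J$, the maximum over $\mu$ is then attained at $u(z)$. Thus

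$$\operatorname{val}(f_\sigma+f'_\tau)\le-h_{\sigma\tau}(z)\qquad\text{for every }z\in\Gamma.$$

*Counting.* By Hoeffding's inequality, a Hamming ball of radius $M^r/4$ contains at most a fraction $e^{-M^r/8}$ of the sign arrays. A greedy choice therefore gives a set $\Sigma$ of at least $e^{M^r/8}$ arrays, any two of which differ in more than $M^r/4$ places.

For two such arrays, orthonormality shows that the mean square of $h_{\sigma\tau}$ over $\Gamma$ is at least $4(M^r/4)/M^2=K$. Since $h_{\tau\sigma}=-h_{\sigma\tau}$, one of the two mixed values is at most $-\sqrt K$.

Divide all the functions by $\sqrt K$. The first two hypotheses of Lemma 4 then hold with

$$N=O(M^rb^2),\qquad W=O\big((M^rb^6+JM^2)/\sqrt K\big)=O\big(M^{(r+2)/2}b^6\big).$$

Since $r\ge2$, the third holds whenever $M^{r(1+3/k)}$ is at most a small constant times $T$. The largest admissible odd $b$ gives $B_{\rm III}\gtrsim M^r\gtrsim T^{k/(k+3)}$. ∎

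## EXAMPLE

Consider the defense of point targets. Target $i$ has value $p_i\in[0,1]$, and an attack on it requires a vector $C_i\in[0,1]^r$ of weapons. The defender may protect any $d$ targets. The attacker collects the values of the unprotected targets that he attacks. This is knapsack interdiction [17], with $r$ attack constraints and unit defense costs. It belongs to Class IV with $s=1$, and

$$g_i(\lambda,\mu)=\min\{(p_i-\lambda\cdot C_i)_+,\ \mu\}.$$

Everett's method does not promise to succeed on every problem, and one might hope for a short fail-safe scheme that merely succeeds often. The next theorem shows that a short scheme fails on almost all of a family of rearrangements of a single problem.

**THEOREM 3**

1. *The hypotheses of Theorem 1 hold with $s=1$.*

→ 2. *There is a target defense problem with a family of $2^N$ orderings of its targets, $N\gtrsim T'$, having the following property. Any scheme with $B$-bit words that is fail-safe for target defense certifies $v=V-\epsilon m$ for at most a fraction $2^Be^{-N/8}$ of these orderings.*

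*Proof.* Let $M=\lfloor\gamma\,T'^{1/r}\rfloor\ge2$, with $\gamma$ a small constant. Put

$$N=M^r,\qquad n=\lfloor m/(32rN)\rfloor\ge1,\qquad w=1/(8rM).$$

*The problem.* For $a\in\{0,\dots,M-1\}^{r-1}$ let $C_a=(1,a/M)$. For each $a$ and each $j=1,\dots,2rM$, take $n$ copies of each of two pairs of targets, all with requirement $C_a$:

- an *outer pair*, with values $(2j-2)w$ and $2jw$;
- an *inner pair*, with both values equal to $(2j-1)w$.

Call these the *low* targets. Their values are at most $\frac12$. Give each low target of value $p$ a partner of value $p+\frac12$ with the same requirement. So far there are $16rnN\le m/2$ targets. Let the remaining ones have value $\frac12$ and require no weapons, and let $d$ be their number. Let $c$ be the total requirement of the low targets. All budgets lie in $[m/32,m]$.

Since $d\ge m/2$, the function $G$ is nondecreasing in $\mu$ up to $\frac12$ and nonincreasing afterwards. So $F(\lambda)=G(\lambda,\frac12)$. At $\mu=\frac12$, a low target and its partner together contribute $(p+\frac12-\lambda\cdot C_a)_+$. Therefore

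$$F(\lambda)=\sum_{\rm low}\max(p+\tfrac12,\ \lambda\cdot C_a)\ \ge\ F_0:=\sum_{\rm low}(p+\tfrac12).$$

Equality holds when $\zeta=4r\lambda$ lies in $\Omega=[0,1]\times[0,2]^{r-1}$. By Lemma 1, $V\ge F_0-r$.

*The orderings.* Let $\sigma=(\sigma_{aj})$ be an array of zeros and ones, periodic in $j$ with period $M$. It has $N$ free entries. For each $(a,j)$, put the $n$ outer pairs in an initial segment of the row if $\sigma_{aj}=1$, and the $n$ inner pairs otherwise. All other targets follow. The length of the initial segment does not depend on $\sigma$.

Splice the initial segment for $\sigma$ to the final segment for $\tau$. The choice $\mu=\frac12$ is still optimal. The contribution of an outer pair exceeds that of the inner pair by $w\,\Theta(M\zeta\cdot C_a-j+1)$, where $\Theta(x)=(1-|2x-1|)_+$. On $\Omega$ the spliced problem thus has $F=F_0+h$, where, with $\zeta=(\zeta^1,\zeta')$,

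$$h(\zeta)=nw\sum_ah_a(\zeta^1+a\cdot\zeta'/M),\qquad h_a(x)=\sum_{j\in\mathbb Z}(\sigma-\tau)_{aj}\,\Theta(Mx-j+1).$$

The opposite splice has $F=F_0-h$. Suppose accepted certificates for $\sigma$ and $\tau$ share the word at the end of the initial segment. Then both splices have value at least $v$, and Lemma 1 gives

$$|h|\le\epsilon m+r+1\le2\epsilon m\quad\text{on }\Omega.\tag{5}$$

*The size of $h$.* Each $h_a$ has period 1, with Fourier coefficients

$$\hat h_a(\omega)=\frac1M\,\hat\Theta\Big(\frac\omega M\Big)\sum_{j=1}^M(\sigma-\tau)_{aj}\,e^{-2\pi i\omega(j-1)/M},\qquad|\hat\Theta(x)|=\frac12\Big(\frac{\sin(\pi x/2)}{\pi x/2}\Big)^2 .$$

Let $I$ be the set of the $M$ integers in $[M/2,3M/2)$. For $\omega\in I$ we have $|\hat\Theta(\omega/M)|\gtrsim1$. Also, the functions $e^{2\pi i\omega a\cdot\zeta'/M}$ for different $a$ are orthogonal on the cube $[0,M/\omega]^{r-1}$, which lies in $[0,2]^{r-1}$.

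Apply Parseval's identity in $\zeta^1$, keep the frequencies in $I$, and restrict each integral over $\zeta'$ to its cube. Then apply Parseval's identity modulo $M$. We obtain

$$\int_\Omega h^2\ \gtrsim\ (nw)^2\sum_{\omega\in I}\sum_a|\hat h_a(\omega)|^2\ \gtrsim\ \frac{(nw)^2}{M}\sum_a\sum_{j=1}^M(\sigma-\tau)_{aj}^2 .$$

If $\sigma$ and $\tau$ differ in more than $N/4$ free entries, it follows that

$$\max_\Omega|h|\gtrsim nw\,M^{(r-1)/2}\gtrsim m\,M^{-(r+3)/2}.$$

For small $\gamma$ this contradicts (5). The orderings certified with any one word at the junction therefore lie in a Hamming ball of radius $N/4$. Such a ball contains at most a fraction $e^{-N/8}$ of the arrays, and there are $2^B$ words. ∎

A scheme of accuracy $\epsilon$ must certify every ordering, so $B_{\rm IV}\gtrsim T'$ when $s=1$. For $s>1$, add defense resources that no strategy uses. For $s=0$, remove the defense budget and let a protected target pay $\frac12$ regardless of the attack. This changes $F$ only by the constant $d/2$, and the same proof applies. Theorem 1 is now completely proved.

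## SUMMARY

For the bounded, sequential min-max problems considered here, a fixed collection of multipliers and totals, each of $O(\log m)$ bits, cannot give the fail-safe guarantee to within an additive constant that it gives in maximization. The certificate must grow as a power of the required precision. We have found that power for arbitrary finite cells, for cells with few defenses, and for cells with few strategies on both sides and whole units of defense. In the first two cases the best length is attained, up to a factor $\log m$, by announcing numbers and adding reports.

For cells with few strategies, arbitrary defense expenditures and $r\ge2$, the exponent $2r/(r+2)$ is the least that is valid for every $s$. The exact exponent for a fixed $s\ge1$ remains open, as do the logarithmic factors.
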